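# A logarithmic threshold and the exact worst-case bias of anchored iterations for asymptotically nonexpansive mappings

Claude

*Autonomous unpublished manuscript*

**Abstract:** Anchored iterations with the powers of an asymptotically nonexpansive mapping $S$ are usually analyzed under the condition $\varpi_n=o(\rho_n)$, where $1+\varpi_n$ is a Lipschitz constant of $S^n$ and $\rho_n$ is the anchoring weight. We determine how far this condition can be relaxed in Hilbert spaces, for nonincreasing $\varpi_n$ and $\rho_n$. When $\mathrm{Fix}(S)$ is the only constraint and no Mann averaging is used, asymptotically regular iterates converge to the intended solution as soon as $\varpi_n\log^2(1/\rho_n)\to0$. For weights of order $n^{-a}$, $0<a\le1$, this threshold is sharp, and we compute exactly how far a limit of the Halpern iteration can lie from the nearest fixed point. If $\varpi_n\log^2n\to c$, the worst relative error is $\tan(\sqrt{2c}\log(1+a))$ when this angle is below $\pi/2$, and is infinite otherwise. With one additional convex constraint, selection can fail already for $\varpi_n=O(n^{-\beta})$, for every $0<\beta<a$.

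**Keywords:** asymptotically nonexpansive mapping; Halpern iteration; hierarchical variational inequality; logarithmic spiral; lower bound

**Mathematics Subject Classification:** 47H09, 47H10, 47J20, 47J25

## 1. Introduction

In this article $H$ denotes a real Hilbert space, and $P_C$ is the metric projection onto a nonempty closed convex set $C$. The mapping $S:H\to H$ has a nonempty fixed-point set $\mathrm{Fix}(S)$ and is asymptotically nonexpansive [5]:
$$\|S^mx-S^my\|\le(1+\varpi_m)\|x-y\|,\qquad x,y\in H,\ m\ge1,\tag{1.1}$$
where $0\le\varpi_m\to0$. After passing to tail suprema, we take $\{\varpi_m\}$ to be nonincreasing.

The iteration of Halpern [8], adapted to such mappings, reads
$$x_{n+1}=\rho_nu+(1-\rho_n)S^nx_n.\tag{1.2}$$
Its purpose is to select the fixed point $P_{\mathrm{Fix}(S)}u$ nearest to the anchor $u$. In 1991, Schu [12] studied (1.2) with $u=0$. In 1994, Lim and Xu [10] treated its implicit counterpart under a hypothesis which, in our notation, is
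$$\varpi_n/\rho_n\to0.\tag{1.3}$$
This hypothesis was retained for the explicit iteration by Chidume, Li and Udomene [4], and for viscosity iterations by Shahzad and Udomene [13].

In 2024, building on [2], Ceng, Chen, Liou and Yin [3] combined anchoring with an equilibrium system, a variational inequality on a set $C$, and finitely many further fixed-point constraints.

**Algorithm 1.1.** [3, Algorithms 3.1 and 3.2] *Given $x_0,x_1\in H$, iterate*
$$\begin{cases}
q_n=S^nx_n+\varepsilon_n(S^nx_n-S^nx_{n-1}),\qquad p_n=\xi_nq_n+(1-\xi_n)Gp_n,\\
y_n=P_C(p_n-\zeta_nAp_n),\qquad z_n=P_{C_n}(p_n-\zeta_nAy_n),\\
\text{(a) } t_n=\sigma_nx_n+(1-\sigma_n)z_n\quad\text{or}\quad\text{(b) } t_n=\sigma_nz_n+(1-\sigma_n)S_nt_n,\\
x_{n+1}=\rho_nf(x_n)+(I-\rho_n\alpha F)S_nt_n.
\end{cases}$$
*Here $G$ encodes the equilibrium system, the $S_n$ run through finitely many nonexpansive mappings, $\zeta_n$ comes from a line search, and $C_n=\{y:\langle p_n-\zeta_nAp_n-y_n,y-y_n\rangle\le0\}$.*

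Under (1.3) and standard assumptions on the other data, Theorems 3.1 and 3.2 of [3] assert that $x_n\to u^\dagger$ if and only if $x_{n+1}-x_n\to0$ and $S^{n+1}x_n-S^nx_n\to0$. The point $u^\dagger$ solves the variational inequality for $\alpha F-f$ over the common solution set.

Suppose that $A$ and the equilibrium data vanish and that $S_n=I$. Then $G=P_C$, the point $p_n$ lies between $q_n$ and $P_Cq_n$, and $y_n=z_n=P_Cq_n$. Thus
$$x_{n+1}=\rho_nf(x_n)+(I-\rho_n\alpha F)\big(\sigma_nx_n+(1-\sigma_n)P_Cq_n\big),\tag{1.4}$$
where $\sigma_n$ is to be replaced by $0$ in version (b). In particular, version (b) contains (1.2).

We ask how far (1.3) can be weakened. For a single constraint, the answer is governed by the angles
$$\theta_n=\int_n^{n/\rho_n}\sqrt{2\varpi(x)}\,\frac{dx}{x},\qquad \underline\theta=\liminf_n\theta_n,\qquad\overline\theta=\limsup_n\theta_n,\tag{1.5}$$
where $\varpi(x)=\varpi_{\lceil x\rceil}$ for $x>0$. Let $\rho_n\in(0,1)$ decrease to $0$, with $\sum\rho_n=\infty$. We write $\rho_n\asymp n^{-a}$ when $0<a\le1$ and $n^a\rho_n$ stays between two positive constants. We prove the following.

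1. For version (b) with $\mathrm{Fix}(S)$ as the only constraint, (1.3) can be replaced by $\varpi_n\log^2(1/\rho_n)\to0$ (Corollary 3.1).
2. If $\rho_n\asymp n^{-a}$, the worst relative error of a limit of (1.2) equals $\tan\underline\theta$ for $\underline\theta<\pi/2$, and is infinite otherwise. This holds for every prescribed sequence $\varpi_m\downarrow0$, and examples in $\mathbf R^3$ suffice (Corollary 4.1).
3. If $\rho_n\asymp n^{-a}$ and $0<\beta<a$, both complete algorithms can converge to a wrong common solution with $\varpi_n=O(n^{-\beta})$ (Theorem 4.2).

For $\rho_n\asymp1/n$, the first result replaces $\varpi_n=o(1/n)$ by $\varpi_n=o(1/\log^2n)$. We know of no earlier convergence theorem for (1.2) with a logarithmic relation between $\varpi_n$ and $\rho_n$.

The proofs use two classical ideas. First, a uniformly Lipschitzian mapping is nonexpansive for an equivalent metric built from its orbits [6]. Our potential $V_n$ is a time-dependent refinement of this construction. Second, near-isometries rotate at most logarithmically across scales, with logarithmic spirals as extremals. This goes back to John [9]; see [1, 7] for sharp planar results. Lemma 2.3 is an elementary version for curves.

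## 2. Preliminaries

We write $s_+=\max\{s,0\}$, and $\angle(x,y)\in[0,\pi]$ for the angle between nonzero vectors. Put
$$W(y)=\int_0^y\sqrt{2\varpi(e^s)}\,ds,\qquad y\in\mathbf R.$$
This function is nondecreasing, concave and Lipschitz, and its slope tends to $0$ at $+\infty$.

**Lemma 2.1.** [5, 10] *The set $\mathrm{Fix}(S)$ is closed and convex. If $x_n\rightharpoonup z$ and $x_n-Sx_n\to0$, then $z\in\mathrm{Fix}(S)$.*

**Lemma 2.2.** *Let $\rho_n\asymp n^{-a}$. Then $\underline\theta$ and $\overline\theta$ are the lower and upper limits of $W((1+a)y)-W(y)$ as $y\to\infty$. Moreover:*

*(i) $\underline\theta=0$ if and only if $\liminf_n\varpi_n\log^2n=0$;*

*(ii) if $\varpi_n\log^2n\to c\in[0,\infty]$, then $\underline\theta=\overline\theta=\sqrt{2c}\log(1+a)$.*

*Proof.* We have $\theta_n=W(\log(n/\rho_n))-W(\log n)$, and bounded changes of the two arguments alter this by $o(1)$. This gives the first assertion. Part (i) follows from
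$$ay\sqrt{2\varpi(e^{(1+a)y})}\le W((1+a)y)-W(y)\le ay\sqrt{2\varpi(e^y)}.$$
In part (ii), $s\sqrt{2\varpi(e^s)}\to\sqrt{2c}$, and we integrate against $ds/s$. □

**Lemma 2.3.** *Let $\gamma:[0,A]\to H$ be $1$-Lipschitz and $0<s_0\le A$. Suppose that $G(s):=1-\|\gamma(s)-\gamma(0)\|/s$ satisfies $G\le w<1$ on $[s_0,A]$. Then*
$$\angle\big(\gamma(s_0)-\gamma(0),\gamma(A)-\gamma(0)\big)\le\frac1{1-w}\Big(\sqrt{2w}+\int_{s_0}^A\sqrt{2G(s)}\,\frac{ds}s\Big).$$

*Proof.* On $[s_0,A]$ write $\gamma(s)-\gamma(0)=r(s)e(s)$, with $r=s(1-G)$ and $\|e\|=1$. Fix $\eta>0$ and let $\lambda=\sqrt{2G+\eta}$. These functions are Lipschitz, and almost everywhere
$$r^2\|e'\|^2\le1-(r')^2\le2(1-r')=2G+2sG'\le\lambda^2+2s\lambda\lambda'.$$
By concavity of the square root, $(1-w)s\|e'\|\le\lambda+s\lambda'$. The angle is at most $\int_{s_0}^A\|e'\|\,ds$. Integrate and let $\eta\to0$. □

## 3. Algorithm and convergence theorems

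Let $f,F:H\to H$ be Lipschitz and $\alpha>0$. Suppose that $B:=\alpha F-f$ is $\mu$-strongly monotone and $\Lambda$-Lipschitz, as it is under the hypotheses of [3]. Let $u^\dagger\in\mathrm{Fix}(S)$ be the unique solution of
$$\langle Bu^\dagger,z-u^\dagger\rangle\ge0,\qquad z\in\mathrm{Fix}(S).\tag{3.1}$$
From now on the parameters satisfy:

(C1) $\{\rho_n\}\subset(0,1)$ is nonincreasing, $\rho_n\to0$ and $\sum_n\rho_n=\infty$;

(C2) $\{\varepsilon_n\}\subset[0,1]$ and $\sup_n\varepsilon_n/\rho_n<\infty$.

With $\mathrm{Fix}(S)$ as the only constraint, Algorithm 1.1(b) takes the following form.

**Algorithm 3.1.** *Given $x_0,x_1\in H$, iterate*
$$q_n=S^nx_n+\varepsilon_n(S^nx_n-S^nx_{n-1}),\qquad x_{n+1}=\rho_nf(x_n)+(I-\rho_n\alpha F)q_n.$$

The usual estimate of $\|x_n-u^\dagger\|$ loses a factor $1+\varpi_n$ at every step. We instead transport a path from $u^\dagger$ to $x_n$, and charge each of its pieces for expansion only once.

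Fix $p\in\mathrm{Fix}(S)$, an index $n_0$ and a number $M>0$. Let $U_{j,j}=I$ and $U_{n+1,j}=S^nU_{n,j}$. For $n\ge n_0$, an *$n$-arc* is specified by a segment $[x,x']$ and integers $j\in[n_0,n]$ and $k\ge1$. It is the path obtained by applying $U_{n,j}$ to that segment. Its *weight* and its *deposit* are, respectively,
$$(1+\varpi_{kj})\|x-x'\|\qquad\text{and}\qquad3M\sum_{i=n}^{j+k-2}\rho_i,$$
where an empty sum is $0$. Its *cost* is the sum of the two. Let $V_n(x)$ be the infimum of the total cost over finite chains of $n$-arcs joining $p$ to $x$.

**Lemma 3.1.** *For $n\ge n_0$, $k\ge1$ and $x,x'\in H$,*
$$(1+\varpi_{n_0})^{-1}\|x-p\|\le V_n(x)\le(1+\varpi_n)\|x-p\|,\tag{3.2}$$
$$V_{n+1}(x')\le V_{n+1}(x)+(1+\varpi_{kn})\|x'-x\|+3M(k-1)\rho_n.\tag{3.3}$$

*Proof.* Each $U_{n,j}$ is $(1+\varpi_{n_0})$-Lipschitz, which gives the lower bound in (3.2). For the upper bound, use $[p,x]$ with $j=n$ and $k=1$. For (3.3), append $[x,x']$ with $j=n+1$. □

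For $z\ne0$ and $0\le\theta<\pi/2$, put
$$m_\theta(v,z)=\inf\{\langle v,e\rangle:\|e\|=1,\ \angle(e,z)\le\theta\}.$$

**Lemma 3.2.** *Let $0\le\theta<\pi/2$, $0<\delta<1$ and $K\ge1$. There is an index $n_1$, independent of $M$, with the following property. Suppose that $n\ge n_0\ge n_1$, $\theta_n\le\theta$, $\|v\|\le M$, and that $y=S^nx$ satisfies $M/K\le\|y-p\|\le KM$. Then*
$$V_{n+1}(y+\rho_nv)\le V_n(x)-\rho_nm_\theta(v,p-y)+\delta M\rho_n.$$

*Proof.* Put $h=M\rho_n$ and $x^+=y+\rho_nv$, and require $\varpi_{n_1}\le1/4$. Take a chain of $n$-arcs from $p$ to $x$, of cost $A$. It suffices to prove the inequality with $A$ in place of $V_n(x)$. Since $\rho_nm_\theta(v,p-y)\le h$, we may assume that
$$V_{n+1}(x^+)>A-h.\tag{3.4}$$

**Step 1.** Applying $S^n$ gives a chain of $(n+1)$-arcs from $p$ to $y$. The weights are unchanged, and each nonzero deposit decreases by $3h$. If some deposit were nonzero, (3.3) with $k=1$ would give $V_{n+1}(x^+)\le A-3h+2h$, contrary to (3.4).

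Hence every arc has $n+1-j\ge k$. Then $U_{n+1,j}$ is a power of $S$ with exponent at least $kj$, so it is $(1+\varpi_{kj})$-Lipschitz. Parametrize each segment affinely over an interval whose length is its weight. Running backwards along the new chain, we obtain a $1$-Lipschitz curve $\gamma:[0,A]\to H$ with
$$\gamma(0)=y,\qquad\gamma(A)=p,\qquad V_{n+1}(\gamma(s))\le A-s.$$
By (3.3), for all $s\in(0,A]$ and $k\ge1$,
$$V_{n+1}(x^+)\le A-s+(1+\varpi_{kn})\|x^+-\gamma(s)\|+3(k-1)h.\tag{3.5}$$
Combine this with (3.4) and $\|x^+-y\|\le h$. The function $G$ of Lemma 2.3 then satisfies
$$G(s)\le\varpi_{kn}+3kh/s.\tag{3.6}$$
Taking $k=1$ and $s=A$ gives $A\le\frac43(KM+3h)\le6KM$. Also, $A\ge\|y-p\|\ge M/K$.

**Step 2.** Let $\beta\in(0,1)$ and $L\ge12$. For $n_1$ large we have $Lh\le A$ and $(A/h)^\beta\le(6K/\rho_n)^\beta\le1/\rho_n$. On $[Lh,A]$, (3.6) gives $G\le w:=\varpi_n+3/L\le1/2$. For $s=\zeta h$ in this interval, the choice $k=\lceil\zeta^\beta\rceil$ gives
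$$G(\zeta h)\le\varpi(n\zeta^\beta)+6\zeta^{\beta-1}.$$
Therefore
$$\int_{Lh}^A\sqrt{2G(s)}\,\frac{ds}s\le\frac{\theta_n}\beta+\frac7{1-\beta}L^{-(1-\beta)/2}.$$
Write $\gamma(Lh)-y=re$, with $\|e\|=1$ and $Lh/2\le r\le Lh$. Choose $\beta$ close to $1$, then $L$ large, then $n_1$ large. By Lemma 2.3, we can arrange that
$$\angle(e,p-y)\le\theta+\delta/2,\qquad 1/L+(L+1)\varpi_n\le\delta/2.$$
None of these choices involves $M$. The angle bound implies $\langle v,e\rangle\ge m_\theta(v,p-y)-\delta M/2$.

**Step 3.** We have $\|x^+-\gamma(Lh)\|\le(L+1)h$, and also
$$\|x^+-\gamma(Lh)\|=\|re-\rho_nv\|\le r-\rho_n\langle v,e\rangle+\frac{h^2}{2r}\le Lh-\rho_n\langle v,e\rangle+\frac hL.$$
Thus (3.5), with $k=1$ and $s=Lh$, gives $V_{n+1}(x^+)\le A-\rho_n\langle v,e\rangle+\delta h/2$. The assertion follows. □

For $0\le\theta<\theta_*:=\arcsin(\mu/\Lambda)$, define
$$\mu_\theta=\mu\cos\theta-\sqrt{\Lambda^2-\mu^2}\,\sin\theta>0,\qquad E(\theta)=\frac{\|Bu^\dagger\|\sin\theta}{\mu_\theta}.$$

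**Theorem 3.1.** *Let $\{x_n\}$ be generated by Algorithm 3.1 under (C1) and (C2).*

*(i) If $\overline\theta<\theta_*$ and $x_{n+1}-x_n\to0$, then $\limsup_n\|x_n-u^\dagger\|\le E(\overline\theta)$.*

*(ii) If $\rho_n\asymp n^{-a}$, $\underline\theta<\theta_*$ and $x_n\to z$, then $z\in\mathrm{Fix}(S)$ and $\|z-u^\dagger\|\le E(\underline\theta)$.*

*Proof.* Fix $\theta\in(\overline\theta,\theta_*)$ in case (i), and $\theta\in(\underline\theta,\theta_*)$ in case (ii). Put $p=u^\dagger$, $D=\|Bp\|$, $y_n=S^nx_n$ and $R_n=\|y_n-p\|$. Define $v_n$ by $x_{n+1}=y_n+\rho_nv_n$.

**Step 1.** In both cases $x_{n+1}-x_n\to0$, so (C2) gives $q_n-y_n=o(\rho_n)$. Hence
$$\|v_n+By_n\|\le\|f(x_n)-f(y_n)\|+o(1)\le\mathrm{Lip}(f)\rho_n\|v_n\|+o(1).$$
It follows that $\|v_n\|=O(1+R_n)$ and $\|v_n+By_n\|=o(1+R_n)$.

Suppose that $R_n>0$. The component of $Bp-By_n$ along $p-y_n$ is at least $\mu R_n$, so its orthogonal component has norm at most $\sqrt{\Lambda^2-\mu^2}\,R_n$. Decomposing $Bp$ in the same way, we get
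$$m_\theta(v_n,p-y_n)\ge\mu_\theta R_n-D\sin\theta-\frac{\langle Bp,p-y_n\rangle_+}{R_n}-o(1+R_n).\tag{3.7}$$

**Step 2.** We show that $\{x_n\}$ is bounded. Only case (i) needs a proof. The fraction in (3.7) is at most $D$. So there are $\nu\in(0,1)$ and $R_*\ge1$ such that, for large $n$,
$$\|v_n\|\le\nu^{-1}\max\{R_n,R_*\},\qquad m_\theta(v_n,p-y_n)\ge\nu R_n\ \text{ whenever }R_n\ge R_*.$$
Take $K=8/\nu$ and $\delta=\nu^2/8$ in Lemma 3.2. Choose $n_0\ge n_1$ so that for $n\ge n_0$ these estimates hold, together with $\theta_n\le\theta$, $\varpi_n\le1/4$ and $\rho_n\le\nu/8$. Now put $R=\max\{4R_*,2\|x_{n_0}-p\|\}$ and $M=2R/\nu$.

By (3.2), $V_{n_0}(x_{n_0})\le R$. Suppose that $V_n(x_n)\le R$. Then $R_n\le2R$ and $\|v_n\|\le M$. If $R_n\ge R/4$, Lemma 3.2 gives $V_{n+1}(x_{n+1})\le V_n(x_n)$. Otherwise (3.2) gives $V_{n+1}(x_{n+1})\le2(R/4+\rho_nM)\le R$. Boundedness follows by induction.

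**Step 3.** Now $\{v_n\}$ is bounded, so $x_{n+1}-y_n\to0$ and $x_n-y_n\to0$. Consequently
$$\|x_{n+1}-Sx_{n+1}\|\le\|x_{n+1}-y_{n+1}\|+(1+\varpi_1)\|S^nx_{n+1}-x_{n+1}\|\to0.$$
By Lemma 2.1, all weak cluster points of $\{x_n\}$ and $\{y_n\}$ are fixed points. By (3.1), $\langle Bp,p-y_n\rangle_+\to0$.

Take any $R>E(\theta)$ and set $\nu=(\mu_\theta R-D\sin\theta)/2>0$. By (3.7), $m_\theta(v_n,p-y_n)\ge\nu$ whenever $n$ is large and $R_n\ge R$. Choose $M$ larger than $R$, $\nu$, and all $R_n$ and $\|v_n\|$. Apply Lemma 3.2 with $K=M/R$ and $\delta=\nu/(2M)$. For every sufficiently large $n_0$ and all $n\ge n_0$,
$$R_n\ge R,\quad\theta_n\le\theta\quad\Longrightarrow\quad V_{n+1}(x_{n+1})\le V_n(x_n)-\tfrac\nu2\rho_n.\tag{3.8}$$

**Step 4.** Consider case (i). If $R_n<R$, then $V_{n+1}(x_{n+1})\le(1+\varpi_n)(R+M\rho_n)$. Together with (3.8) and $\sum\rho_n=\infty$, this gives $\limsup_nV_n(x_n)\le R$. Hence $\limsup_n\|x_n-p\|\le(1+\varpi_{n_0})R$. Let $n_0\to\infty$, then $R\downarrow E(\theta)$, then $\theta\downarrow\overline\theta$.

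In case (ii), suppose that $\|z-p\|>R$. For $n_0\le n\le2n_0$,
$$\theta_n\le\theta_{n_0}+\sqrt{2\varpi_{n_0}}\log(2\rho_{n_0}/\rho_{2n_0})=\theta_{n_0}+o(1).$$
So there are arbitrarily large $n_0$ for which (3.8) applies throughout $[n_0,2n_0]$. For these,
$$V_{2n_0}(x_{2n_0})\le V_{n_0}(x_{n_0})-\frac\nu2\sum_{n=n_0}^{2n_0-1}\rho_n.$$
By (3.2), both potentials tend to $\|z-p\|$ as $n_0\to\infty$, while the sum stays bounded away from zero. This contradiction shows that $\|z-p\|\le R$. Let $R\downarrow E(\theta)$ and $\theta\downarrow\underline\theta$. □

Since $\theta_n\le\sqrt{2\varpi_n}\log(1/\rho_n)$ and $E(0)=0$, we obtain the following.

**Corollary 3.1.** *Assume (C1), (C2) and $\varpi_n\log^2(1/\rho_n)\to0$. Then, for Algorithm 3.1,*
$$x_n\to u^\dagger\quad\Longleftrightarrow\quad x_{n+1}-x_n\to0.$$

**Remark 3.1.** Corollary 3.1 relates to earlier work as follows.

(i) Under (C1), condition (1.3) survives the passage to tail suprema and implies the logarithmic condition. So Corollary 3.1 contains the single-constraint case of [3, Theorem 3.2] for nonincreasing weights. It does not need the hypothesis $S^{n+1}x_n-S^nx_n\to0$.

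(ii) For the weights $\rho_n=1/(3(n+1))$ used in [3, Section 4], the requirement $\varpi_n=o(1/n)$ becomes $\varpi_n=o(1/\log^2n)$.

(iii) The results of [4, 10, 12, 13] cover certain Banach spaces, whereas our proof uses Hilbert geometry.

## 4. Examples

The first example matches Theorem 3.1(ii) for the iteration (1.2). The mapping sends space into a sheet whose edge is curled through the angle $\theta$. At the scale of one step, the pull of the anchor has no component leading away from the edge along the sheet. The curl shrinks as the iterates descend, but slowly enough to keep them at the edge.

**Theorem 4.1.** *Let $\varpi_m\downarrow0$ and $\rho_n\asymp n^{-a}$ be given, with (C1), and let $0<\theta<\min\{\underline\theta,\pi/2\}$. For every sufficiently small $t_*>0$ there are $S:\mathbf R^3\to\mathbf R^3$ and $x_1\in\mathbf R^3$ such that:*

*(i) $S$ satisfies (1.1) for every $m\ge1$, and $\mathrm{Fix}(S)=[0,1]\times\{(0,0)\}$;*

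*(ii) the iteration (1.2) with $u=(\sin\theta,-\cos\theta,t_*)$ converges to $0$, although $P_{\mathrm{Fix}(S)}u=(\sin\theta,0,0)$.*

*Proof.* Identify $\mathbf R^3$ with $\mathbf C\times\mathbf R$. At points of nondifferentiability, bounds on derivatives mean bounds on local Lipschitz constants, for which the chain rule holds as an inequality.

**Step 1. Parameters.** Put $b=1/(1+a)$ and fix $\theta'\in(\theta,\underline\theta)$. Since $1-b=ab$, we can choose $\delta\in(0,1/2)$ with
$$(1-\delta)\frac{1-b-5\delta}{a(b+4\delta)}\,\theta'\ge\theta.$$
By Lemma 2.2, $W((1+a)y)-W(y)\ge\theta'$ for large $y$. Take $y=(b+4\delta)/t$ and use concavity. For small $t_*\le1/2$ and all $0<t\le t_*$, we obtain
$$(1-\delta)\Big[W\Big(\frac{1-\delta}t\Big)-W\Big(\frac{b+4\delta}t\Big)\Big]\ge\theta.\tag{4.1}$$
We also require, for these $t$,
$$t^5\ge e^{-\delta/t},\qquad1+\varpi(e^{b/t})\le2^\delta.\tag{4.2}$$
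Below, $c$ denotes positive constants independent of $t_*$ and $m$. By Lemma 2.2(i),
$$\log^{-2}(m+1)\le c\,\varpi_m,\qquad m\ge1.\tag{4.3}$$

**Step 2. The spirals.** For $0<r\le1$ and $0<t\le t_*$, define
$$Y(r,t)=\frac{1+\delta}t+(1-\delta)\log r,$$
$$\psi(r,t)=\min\Big\{\theta,\ (1-\delta)\Big[W\Big(\frac{1-\delta}t\Big)-W(Y(r,t))\Big]_+\Big\},\qquad\gamma_t(r)=e^{2t^4}re^{i\psi(r,t)}.$$
Put also $\gamma_t(0)=0$ and $\gamma_0(r)=r$. By (4.1) and the definition of $W$,
$$\psi=\theta\ \text{ if }\ Y\le\frac{b+4\delta}t,\qquad\sqrt{1+(r\partial_r\psi)^2}\le1+(1-\delta)\varpi(e^Y).\tag{4.4}$$
Moreover, $|\partial_t\psi|\le ct^{-2}$, and $\psi=0$ for $r\ge e^{-2\delta/t}$. Hence $|\partial_t\gamma_t(r)|\le ct^3$ and $|\partial_r\gamma_t(r)|\le c$.

Following McShane's extension formula [11], let
$$g_t(z)=\max_{0\le r\le1}\big(r-e^{-t^4}|z-\gamma_t(r)|\big)_+,\qquad z\in\mathbf C.$$
This function takes values in $[0,1]$ and is $e^{-t^4}$-Lipschitz. Since $|\gamma_t(r)-\gamma_t(r')|\ge e^{2t^4}|r-r'|$, we have $g_t(\gamma_t(r))=r$. A term in the maximum is positive only when $e^{-t^4}|z-\gamma_t(r)|<1$. Thus $|\partial_tg_t(z)|\le ct^3$, uniformly in $z$.

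**Step 3. The mapping.** For $\tau\ge0$ and $r\in[0,1]$, put
$$\Phi_\tau(r)=(r^{1-\delta}-\tau)_+^{1/(1-\delta)}.$$
These mappings are nonexpansive, $\Phi_\tau\Phi_{\tau'}=\Phi_{\tau+\tau'}$, and $|\partial_\tau\Phi_\tau|\le2$. If $r'=\Phi_\tau(r)>0$, then $\Phi_\tau'(r)=(r'/r)^\delta$. In particular,
$$\tau\ge(r')^{1-\delta}>0\quad\Longrightarrow\quad\Phi_\tau'(r)\le2^{-\delta}.\tag{4.5}$$

For $t\in\mathbf R$ let $\bar t=\min\{t_+,t_*\}$, $\gamma_t=\gamma_{\bar t}$ and $g_t=g_{\bar t}$. With $T=t_*+t_*^{-3}$, set
$$d(t)=\bar t^{\,3}t,\qquad\phi(t)=\frac1{\log(e^{1/\bar t}+1)}+(t-T)_+,$$
where $\phi(t)=0$ for $t\le0$. The function $\phi$ is nondecreasing and nonexpansive, and $0<\phi(t)<t$ for $t>0$. Define
$$S(z,t)=\Big(\gamma_{\phi(t)}\big(\Phi_{d(t)-d(\phi(t))}(g_t(z))\big),\ \phi(t)\Big).$$
This mapping is Lipschitz, and its fixed-point set is $[0,1]\times\{0\}$. Since $g_t\circ\gamma_t$ is the identity,
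$$S^m(z,t)=\big(\gamma_{t'}(\Phi_\tau(g_t(z))),\ t'\big),\qquad t'=\phi^m(t),\quad\tau=d(t)-d(t').\tag{4.6}$$

**Step 4. Verification of (1.1).** It suffices to bound the Jacobian of $S^m$ almost everywhere. For $t\le0$, $S^m(z,t)=(g_0(z),0)$. For $t\ge T$, we have $\tau\ge t_*^3(t-\phi(t))\ge1$, so
$$S^m(z,t)=(0,\phi^m(t)).\tag{4.7}$$
In both regions the Jacobian has norm at most $1$.

Let $0<t<T$. Then $t'=1/\log(e^{1/\bar t}+m)$, and (4.3) gives
$$(t')^3\le ct_*\varpi_m.\tag{4.8}$$
Put $r=g_t(z)$ and $r'=\Phi_\tau(r)$. By (4.6), the Jacobian has the form $\begin{pmatrix}\mathsf A&\mathsf b\\0&\kappa\end{pmatrix}$, with
$$0\le\kappa\le(t'/\bar t)^2,\qquad|\mathsf b|\le c\bar t^{\,3},\qquad\|\mathsf A\|\le e^{2(t')^4-\bar t^4}Z,$$
where $Z=\sqrt{1+(r'\partial_r\psi(r',t'))^2}\;\Phi'_\tau(r)$.

We claim that $Z\le1+(1-\delta)\varpi_m$. Write $Y'=Y(r',t')$. The claim follows from (4.4) if $r'=0$, if $Y'<(b+4\delta)/t'$, or if $e^{Y'}\ge m$. In the remaining case, $b/t'\le Y'<\log m$. Using $1/t'-1/\bar t\ge me^{-1/t'}$ and (4.2), we get
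$$\tau\ge\bar t^{\,4}-(t')^4\ge(t')^5\Big(\frac1{t'}-\frac1{\bar t}\Big)\ge me^{-(1+\delta)/t'}>(r')^{1-\delta}.$$
By (4.2), (4.4) and (4.5), $Z\le1$. This proves the claim.

For small $t_*$, the claim and (4.8) yield
$$\|\mathsf A\|\le e^{-\bar t^4}k,\qquad k:=1+(1-\delta/2)\varpi_m.$$

*Case 1: $t'\ge\bar t/2$.* For small $t_*$, (4.8) gives $|\mathsf b|\le\delta\varpi_m/2$. The Jacobian has norm at most $\max\{\|\mathsf A\|,\kappa\}+|\mathsf b|\le1+\varpi_m$.

*Case 2: $t'<\bar t/2$.* Now $\kappa\le1/4$. For small $t_*$ and any $(\xi,s)\in\mathbf C\times\mathbf R$,
$$\begin{aligned}|\mathsf A\xi+\mathsf bs|^2+\kappa^2s^2&\le(1+\bar t^{\,4})\|\mathsf A\|^2|\xi|^2+\big[(1+\bar t^{\,-4})|\mathsf b|^2+\tfrac1{16}\big]s^2\\&\le k^2|\xi|^2+(ct_*^2+\tfrac1{16})s^2\le k^2(|\xi|^2+s^2).\end{aligned}$$
This proves (i).

**Step 5. The iterates.** Write $u=(\omega,t_*)$, where $\omega=-ie^{i\theta}$, and $x_n=(z_n,t_n)$. Then
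$$t_{n+1}=\rho_nt_*+(1-\rho_n)\phi^n(t_n).$$
Put $q=1+a+\delta$ and $\ell_n=1/(q\log n)$. Since $0<(1-b-\delta)q<a$, there is $n_*\ge2$ such that, for $n\ge n_*$,
$$\ell_n\le t_*/2,\qquad n^{1-q}\le\rho_nt_*/2,\qquad\rho_{n-1}\le n^{-(1-b-\delta)q}.$$
Take $z_1=0$ and $t_1$ so large that $t_n\ge T$ for all $n\le n_*$. For $n\ge n_*$ we have $\phi^n(\ell_n)=1/\log(n^q+n)\ge\ell_n-n^{1-q}$. By induction, $t_n\ge\ell_n$ for all $n\ge n_*$. Also, $t_n\le t_1$ and $\phi^n(t_1)\to0$, so $t_n\to0$.

We show by induction that the complex coordinate of $S^nx_n$ is $0$. For $n\le n_*$ this is (4.7). Let $n>n_*$, so that $z_n=\rho_{n-1}\omega$, and put $t=\bar t_n$. Since $t\ge\ell_n$, we have $\rho_{n-1}\le e^{-(1-b-\delta)/t}$. Let $0<r\le1$.

If $r\ge\rho_{n-1}/t^4$, then $|z_n-\gamma_t(r)|\ge(e^{2t^4}-t^4)r\ge e^{t^4}r$.

If $r<\rho_{n-1}/t^4$, then (4.2) gives $t\log r\le-(1-b-2\delta)$. Hence
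$$tY(r,t)\le1+\delta-(1-\delta)(1-b-2\delta)\le b+4\delta.$$
By (4.4), $\psi(r,t)=\theta$. So $\gamma_t(r)$ is orthogonal to $z_n$, and again $|z_n-\gamma_t(r)|\ge e^{t^4}r$.

Thus $g_t(z_n)=0$, and (4.6) completes the induction. We conclude that $x_n=(\rho_{n-1}\omega,t_n)\to0$. □

**Corollary 4.1.** *Fix $\varpi_m\downarrow0$ and $\rho_n\asymp n^{-a}$, with (C1). Consider all Hilbert spaces, all $S$ satisfying (1.1) with $\mathrm{Fix}(S)\neq\emptyset$, all $u\notin\mathrm{Fix}(S)$, and all $x_1$ for which (1.2) converges strongly. Over these data,*
$$\sup\frac{\|\lim_nx_n-P_{\mathrm{Fix}(S)}u\|}{\mathrm{dist}(u,\mathrm{Fix}(S))}=\begin{cases}\tan\underline\theta,&\underline\theta<\pi/2,\\ \infty,&\underline\theta\ge\pi/2.\end{cases}$$
*The supremum is the same over $H=\mathbf R^3$ alone. It vanishes if and only if $\liminf_n\varpi_n\log^2n=0$. If $\varpi_n\log^2n\to c$, then $\underline\theta=\sqrt{2c}\log(1+a)$.*

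*Proof.* For (1.2) we have $Bx=x-u$, so $\mu=\Lambda=1$ and $E(\theta)=\mathrm{dist}(u,\mathrm{Fix}(S))\tan\theta$. Theorem 3.1(ii) gives the upper bound. In Theorem 4.1 the ratio equals $\sin\theta/\sqrt{\cos^2\theta+t_*^2}$. Let $t_*\to0$ and then $\theta\uparrow\min\{\underline\theta,\pi/2\}$. The last two assertions follow from Lemma 2.2. □

For instance, if $\rho_n=1/(n+1)$ and $\varpi_n\sim c/\log^2n$, the worst relative error is finite exactly when $c<\pi^2/(8\log^22)$.

The second example shows that Corollary 3.1 does not extend to the complete algorithms.

**Theorem 4.2.** *Let $\rho_n\asymp n^{-a}$ satisfy (C1), let $0<\beta<a$, and let $\sigma_n\ge0$ with $\sup_n\sigma_n<1$. There are a closed convex set $C\subset\mathbf R^2$, a mapping $S$ satisfying (1.1) with $\varpi_m=O(m^{-\beta})$, a point $u\in\mathrm{Fix}(S)\cap C$ and a starting point with the following property. The iteration (1.4), with $f\equiv u$, $\alpha F=I$ and $\varepsilon_n=0$, converges to a point of $\mathrm{Fix}(S)\cap C$ different from $u^\dagger=u$.*

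*Proof.* Choose an integer $k\ge1$ and a number $\nu$ with $\beta/(2k)<\nu<a/(2k+1)$. Put $j=2k+2k/\beta$, $\hat s=\min\{s_+,1\}$ and $\chi(s)=s_+^{k+1}/(k+1)$. For $\eta\in(0,1]$, define
$$C=\{(s,y):y\ge\chi(s)\},\qquad\Pi(s,y)=s+2\hat s^k\min\{|y|,\chi(\hat s)\},$$
$$\varphi(s)=s(1+\eta s_+^j)^{-1/j},\qquad S(s,y)=\big(\varphi(\Pi(s,y)),0\big).$$
Then $\mathrm{Fix}(S)=(-\infty,0]\times\{0\}\subset C$. Also $S^m=(\varphi^m\circ\Pi,0)$, where $\varphi^m(s)=s(1+m\eta s_+^j)^{-1/j}$.

We have $\Pi(s,y)\ge s$ and $|\nabla\Pi|\le1+c\hat s^{2k}$. So the Jacobian of $S^m$ has norm at most
$$\frac{1+c\hat s^{2k}}{1+m\eta\hat s^j}.$$
This exceeds $1$ only if $\hat s^{2k}<(c/(m\eta))^\beta$. Hence (1.1) holds with $\varpi_m=c(c/(m\eta))^\beta$.

Take $u=(-1,0)$ and $x_1=(s_1,\chi(s_1))$. All iterates lie in $C$. The first coordinate of $P_C(s,0)$ is $J(s)$, where $J=(I+\chi\chi')^{-1}$. This is an increasing homeomorphism of $\mathbf R$, and $J(s)\ge s-s^{2k+1}/(k+1)$ for $s\ge0$. The first coordinates of the iterates therefore satisfy $s_{n+1}=Q_n(s_n)$, with the increasing functions
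$$Q_n(s)=-\rho_n+(1-\rho_n)\Big[\sigma_ns+(1-\sigma_n)J\Big(\varphi^n\Big(s+\frac{2\hat s^{2k+1}}{k+1}\Big)\Big)\Big].$$

Let $\ell_n=n^{-\nu}$. Both $\rho_n$ and $n\ell_n^{j+1}$ are $o(\ell_n^{2k+1})$, and $\varphi^n(s)\ge s-ns^{j+1}$ for $s\ge0$. So there is $n_*$, independent of $\eta$, such that
$$Q_n(\ell_n)\ge\ell_n+\Big(\frac{1-\sigma_n}{k+1}-o(1)\Big)\ell_n^{2k+1}\ge\ell_{n+1},\qquad n\ge n_*.$$
At $\eta=0$, each $Q_n(s)$ tends to $\infty$ with $s$, so we can choose $s_1$ with $s_{n_*}>1$. By continuity this remains true for some $\eta>0$, which we fix.

Then $s_n\ge\ell_n>0$ for $n\ge n_*$, and hence $\|S^nx_n\|\le(n\eta)^{-1/j}\to0$. It follows that $\|x_{n+1}\|\le(\sup_m\sigma_m)\|x_n\|+o(1)$. Therefore $x_n\to(0,0)\ne u$. □

In both examples the iterates converge to a fixed point of $S$. Thus both regularity conditions of [3] hold, and only the selection of the limit fails.

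## 5. Conclusions

For nonincreasing weights of order $n^{-a}$, the condition $\varpi_n=o(\rho_n)$ in the complete algorithms of [3] cannot be relaxed by any positive power of $n$. For the unaveraged algorithm with a single fixed-point constraint, it can be relaxed to $\varpi_n=o(1/\log^2n)$, and it cannot be relaxed to $\varpi_n\le c/\log^2(n+1)$ for any $c>0$. For the Halpern iteration, Corollary 4.1 gives the exact worst-case error of the limit for every nonincreasing null sequence $\{\varpi_n\}$.

One case is not settled here. If $\varpi_n\log^2n$ has lower limit zero and positive upper limit, then every strong limit of Algorithm 3.1 with these weights equals $u^\dagger$. We have not determined whether $x_{n+1}-x_n\to0$ forces a limit to exist in that case.
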